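# THE EXACT PRICE OF EXCHANGING OBSERVATION AND SAMPLING NOISE IN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise can enter a compressed sensing system before the random projections are taken (observation noise) or afterwards (sampling noise). The two have been compared one estimator at a time. We ask how much signal to noise ratio (SNR) must be given up to convert samples of one kind into samples of the other, accurately in total variation and for every sparse signal. For known support and linear scalings, we find this price exactly in both directions. It follows from a sharp criterion for one orthogonally invariant design to simulate another: a majorization of the squared distances of the noise eigenvalues from a spectral edge. For unknown support at sampling rate $\rho$, the price of turning observation noise into sampling noise jumps from $1$ to $(1+\sqrt\rho)^2$ when the sparsity passes about $\sqrt n$. The opposite conversion has price $1$ at every sublinear sparsity.

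*Index Terms*— compressed sensing, noise folding, comparison of experiments, random matrices, majorization

## 1. INTRODUCTION

A $k$-sparse signal $x\in\mathbb R^n$ can be estimated stably from $m<n$ noisy random projections. Reeves and Gastpar [1] showed that it matters where the noise enters. For known support and $m<n$, the optimal linear estimator has smaller distortion under observation noise than under sampling noise of equal power. Noise therefore cannot simply be pushed through the sampling matrix.

Later work treated observation noise under the name of noise folding [2, 3]. Arias-Castro and Eldar [2] showed that, when $m\ll n$, whitening the noise barely changes the restricted isometry constants and the coherence. Whitening produces a matrix with orthonormal rows, and [4, 5] found that such matrices outperform Gaussian ones for regularized least squares. Each of these comparisons concerns particular estimators or guarantees.

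This paper asks what it *costs* to push the noise through. A receiver holds samples of one kind and must produce samples of the other kind without knowing $x$. It may replace the matrix as well as the samples. If it succeeds, then every estimator, test and confidence set transfers from one model to the other. We call the smallest loss of SNR that permits this the price.

For fixed matrices, exact conversion is governed by the positive semidefinite order of the information matrices, by a theorem of Hansen and Torgersen [6]. Keeping the matrix and adding noise bounds the two prices by $(1+\sqrt\rho)^2$ and $(1-\sqrt\rho)^{-2}$, where $\rho=m/n$. To our knowledge, the true prices have not been studied.

In Section 2, the support $K$ is known. We find the analogue of the order in [6] for large orthogonally invariant designs. We then apply it to the Wishart and F matrices of [1] and obtain both prices.

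In Section 3, the support is unknown. Once $k\gg\sqrt n$, sparsity is of no help in converting observation noise into sampling noise, and simply adding noise is optimal. In the other direction, an arbitrarily small loss suffices whenever $k=o(n)$.

### 1.1. Sampling Model

All quantities are real. The $m\times n$ matrix $\Phi$ has i.i.d. $N(0,1/n)$ entries, and $m/n\to\rho\in(0,1)$. The letter $w$ denotes an independent standard Gaussian vector of the appropriate dimension. In the experiments $\mathcal O_\gamma$ and $\mathcal S_\gamma$, the receiver sees $\Phi$ together with

$$y_o=\Phi(x+\sqrt\gamma\,w)\qquad\text{or}\qquad y_s=\Phi x+\sqrt\gamma\,w, \tag{1}$$

respectively. As in [1], the two have the same noise power per sample. We write w.h.p. for "with probability tending to one", and normalize total variation (TV) to lie in $[0,1]$.

**Definition 1.** *The deficiency [7] of a source experiment $\mathcal E=(P_x)$ with respect to a target $\mathcal F=(P'_x)$ is*

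$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf T}\sup_x\|\mathsf TP_x-P'_x\|_{\rm TV},$$

*where $\mathsf T$ ranges over randomized maps of the data, called converters. The two prices are*

$$\Gamma_{os}=\inf\{\gamma:\delta(\mathcal O_1,\mathcal S_\gamma)\to0\},\qquad \Gamma_{so}=\inf\{\gamma:\delta(\mathcal S_1,\mathcal O_\gamma)\to0\}. \tag{2}$$

*Here $x$ ranges over all vectors with at most $k$ non-zero entries. We write $\Gamma^K_{os}$ and $\Gamma^K_{so}$ when $x$ ranges over the vectors supported on a given set $K$ of size $k$.*

For any loss with values in $[0,1]$, a risk attainable in $\mathcal F$ is attainable in $\mathcal E$ up to $\delta$. To bound $\delta$ from below, we draw $x$ from a prior and exhibit an event, depending on $x$ and the target data, that is more likely for true data than for the output of any converter.

## 2. EXCHANGE OF NOISE GIVEN K

In this section we regard $x$ as a vector in $\mathbb R^k$. Each model is governed by one $k\times k$ information matrix,

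$$G_s=\Phi_K^T\Phi_K,\qquad G_o=\Phi_K^T(\Phi\Phi^T)^{-1}\Phi_K. \tag{3}$$

Both have rank $d=\min(k,m)$, and their laws are invariant under orthogonal conjugation. The first is a Wishart matrix. For $m<n-k$, the second equals $F(I+F)^{-1}$, where $F=\Phi_K^T(\Phi_{K^c}\Phi_{K^c}^T)^{-1}\Phi_K$ is, up to scale, the F matrix of [1].

In either model, $G$ and the minimum norm generalized least squares estimate form a sufficient statistic. So both models are equivalent to experiments of the following type.

**Definition 2.** *An invariant design is a sequence of orthogonally invariant, positive semidefinite random $k\times k$ matrices $G$ of rank $d\to\infty$. At noise level $\gamma$, one observes $G$ and*

$$Y=\Pi x+\sqrt\gamma\,(G^+)^{1/2}w,$$

*where $\Pi$ projects onto the range of $G$. The noise spectrum $\lambda_1\le\dots\le\lambda_d$ consists of the non-zero eigenvalues of the pseudoinverse $G^+$. The design has profile $q$ if:*

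- *the empirical law of the $\lambda_i$ converges in probability to the law with quantile function $q$;*
- *$\lambda_1\to q_0:=q(0+)>0$ in probability;*
- *$\lambda_d$ is bounded by a constant w.h.p.*

### 2.1. Comparison of Invariant Designs

We need two tools. The first is Strassen's coupling theorem for the increasing concave order ([8]; see also [9, Sec. 4.A]). The second is a local limit theorem.

**Lemma 1.** *Let $f_1,f_2$ be bounded quantile functions with $\int_0^uf_1\le\int_0^uf_2$ for all $u\in[0,1]$. Then there are random variables $Z_1,Z_2$ with these quantile functions such that $E[Z_1\mid Z_2]\le Z_2$.*

**Lemma 2.** *Let $X=\sum_{i\le j}(h_i+\sqrt{\lambda_i}\,w_i)^2$, with all $\lambda_i$ in a fixed compact subset of $(0,\infty)$. Then*

$$EX=\sum\lambda_i+\|h\|^2,\qquad \operatorname{Var}X=2\sum\lambda_i^2+4\sum\lambda_ih_i^2. \tag{4}$$

*As $j\to\infty$, the standardized $X$ tends to $N(0,1)$ in TV, uniformly over $\lambda$ and over $\|h\|^2\le Cj$.*

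*Proof.* The cumulant of order $p$ is $2^{p-1}(p-1)!\sum\lambda_i^{p-1}(\lambda_i+ph_i^2)$. This is $O(j)$, and the variance has order exactly $j$. So the standardized variable converges weakly along any sequence of parameters. For $j\ge4$, its characteristic function has modulus at most $(1+c\theta^2/j)^{-j/4}\le(1+c\theta^2/4)^{-1}$. Fourier inversion and Scheffé's lemma give convergence in TV. □

**Theorem 1.** *Let $\mathcal E$ and $\mathcal F$ be invariant designs with the same $k$ and $d$, and with profiles $q$ and $r$. For $p=1,2$, let $\Gamma_p(q,r)$ be the least $\gamma\ge q_0/r_0$ such that*

$$\int_0^u(q-q_0)^p\le\int_0^u(\gamma r-q_0)^p\qquad\text{for all }u\in[0,1]. \tag{5}$$

*Then $\delta_n=\delta(\mathcal E_1,\mathcal F_\gamma)$ obeys*

$$\begin{aligned}&\delta_n\to0\ \text{ if }\gamma>\Gamma_2,&&\liminf\delta_n>0\ \text{ if }\gamma<\Gamma_2,\\ &\delta_n\to1\ \text{ if }\gamma<\Gamma_1,&&\limsup\delta_n<1\ \text{ if }\gamma>\Gamma_1.\end{aligned}$$

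Thus the price is $\Gamma_2$, and conversion fails completely below $\Gamma_1=\sup_u\int_0^uq\big/\int_0^ur$.

Matching the eigenvalues in order and adding noise would require $\gamma r\ge q$ everywhere. A converter can do better by *forgetting* the eigenvectors inside a subspace. This makes the noise there spherically symmetric, so only the law of its norm has to be corrected. An offset corrects the mean of the squared norm. By (4), it adds the least variance when placed along the quietest direction, which is why $q_0$ appears in (5).

*Proof of Theorem 1, upper bounds.* Let $\gamma>\gamma'>\Gamma_p$, with $p=1$ or $2$.

*Step 1: a coupling.* Apply Lemma 1 to (5) at $\gamma'$. Since $(t-q_0)^p$ is injective on $[q_0,\infty)$, we obtain variables $Q,R$ with quantile functions $q,r$ and

$$E[(Q-q_0)^p\mid R]\le(\gamma'R-q_0)^p.$$

We may write $Q=q(V)$ with $V$ uniform on $(0,1)$.

Take a geometric grid with ratio less than $\gamma/\gamma'$ that avoids $\gamma r_0$ and the atoms of $\gamma R$. Keep a grid point only if $\gamma R$ falls in the cell to its right with positive probability. Call the retained points $s_1<\dots<s_L$, and let bin $l$ be $[s_l,s_{l+1})$, with $s_{L+1}=\infty$. Then $s_1<\gamma r_0$. On the event that $\gamma R$ lies in bin $l$, we have $s_l>\gamma'R\ge q_0$ almost surely.

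Writing $E_l$ for expectation given this event, we get $E_l(Q-q_0)^p<(s_l-q_0)^p$. For either value of $p$, it follows that $E_lQ<s_l$. Put

$$v_l=E_lQ^2+2q_0(s_l-E_lQ)=s_l^2+E_l(Q-q_0)^2-(s_l-q_0)^2. \tag{6}$$

If $p=2$, then $v_l<s_l^2$.

*Step 2: blocks.* The converter draws an independent target noise spectrum and multiplies it by $\gamma$, obtaining $\sigma_1,\dots,\sigma_d$. All of these exceed $s_1$ w.h.p. Let $d_l$ be the number in bin $l$.

It assigns each source index $i$ independently to block $l$ with probability $P(\gamma R\in\text{bin }l\mid\lceil dV\rceil=i)$. By the law of large numbers, block $l$ has $d_l+o_P(d)$ indices, and the empirical law of its $\lambda_i$ converges to the conditional law of $Q$. After moving $o_P(d)$ indices, we obtain blocks $I_l$ with $|I_l|=d_l$ and $l\in I_l$. Note that $\lambda_l\to q_0$ for each $l\le L$. Relabel the $\sigma_i$ so that those in bin $l$ are indexed by $I_l$.

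*Step 3: offsets.* Choose a $k\times d$ eigenvector matrix $O$ of $G$ uniformly among the possible ones. It is a Haar frame independent of the spectrum, and

$$Y=OO^Tx+Oe,\qquad e\sim N(0,\operatorname{diag}\lambda).$$

Draw independent $\xi_l\sim N(0,(s_l^2-v_l)_+)$. Define $h\in\mathbb R^d$ by $h_i=0$ for $i>L$ and

$$h_l^2=d_ls_l-\sum_{i\in I_l}\lambda_i+\sqrt{2d_l}\,\xi_l,\qquad l\le L.$$

The right side is positive w.h.p., because $E_lQ<s_l$. (Otherwise set $h_l=0$.)

Condition on the spectra and the blocks. The variables $X_l=\|(e+h)_{I_l}\|^2$ are independent. Given also $\xi_l$, equation (4) shows that $X_l$ has mean $d_ls_l+\sqrt{2d_l}\,\xi_l$ and variance $2d_l(v_l+o_P(1))$. Lemma 2 then gives

$$\frac{X_l-d_ls_l}{\sqrt{2d_l}}\to N\big(0,\max(v_l,s_l^2)\big)\quad\text{in TV}. \tag{7}$$

For the squared norm of $N(0,s_lI_{d_l})$, the corresponding limit is $N(0,s_l^2)$.

*Step 4: forgetting.* Let $H$ be block diagonal, with independent Haar orthogonal blocks on the $I_l$, and put $O'=OH^T$. Then $O'$ is a Haar frame independent of $H,e,h$, the spectra and the blocks. Also

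$$Y+Oh=O'O'^Tx+O'H(e+h).$$

The converter adds independent noise of variance $\sigma_i-s_l$ along column $i\in I_l$ of $O'$. It outputs the resulting vector and $G'=O'\operatorname{diag}(\gamma/\sigma_i)O'^T$.

The output would have the target law if the blocks of $H(e+h)$ were independent $N(0,s_lI)$ vectors. They are independent and spherically symmetric, so only their norms need to be compared. By (7), uniformly in $x$, the limiting error is at most

$$\Big\|\bigotimes_{l\le L}N\big(0,\max(v_l,s_l^2)\big)-\bigotimes_{l\le L}N(0,s_l^2)\Big\|_{\rm TV}.$$

This is less than one, and it is zero when $p=2$. □

*Proof of Theorem 1, lower bounds.* Draw $x\sim N(0,dI_k)$. Fix $u\in(0,1]$ and put $j=\lfloor ud\rfloor$.

Given target data $(G',Y')$, let $\sigma_1,\dots,\sigma_j$ be the smallest non-zero eigenvalues of $\gamma G'^+$. Let the columns of $J$ be corresponding orthonormal eigenvectors, and put

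$$X=\|J^T(Y'-x)\|^2,\qquad M=\sum_{i\le j}\sigma_i.$$

For $z>0$, consider the event

$$\mathcal A=\Big\{|X-M|\le z\sqrt{2d},\quad \big|M/d-\gamma{\textstyle\int_0^u}r\big|\le\epsilon_n\Big\},$$

where $\epsilon_n\to0$ slowly enough. For true target data, Lemma 2 gives

$$P(\mathcal A)\to P(|N(0,v)|\le z),\qquad v=\int_0^u\gamma^2r^2.$$

Now let the data come from any converter, and condition on its input and output. Then $x$ is Gaussian with covariance $(G+I/d)^{-1}$. The $d$ smallest eigenvalues of this matrix are $\tilde\lambda_i=\lambda_i/(1+\lambda_i/d)$, and these also have profile $q$.

By interlacing, the $i$th smallest eigenvalue of the covariance of $J^Tx$ is at least $\tilde\lambda_i$. Hence $J^T(Y'-x)$ is the sum of two independent Gaussian vectors, the first centered with covariance eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_j$. Condition on the second as well. Then $X$ has the form in Lemma 2, for some $h$. We may assume that the second condition in $\mathcal A$ holds.

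Since $\operatorname{Var}X=O(EX)$, Chebyshev's inequality shows that $\mathcal A$ has conditional probability $o(1)$ unless

$$|EX-M|\le d^{3/4}. \tag{8}$$

If $\gamma<\Gamma_1$, choose $u$ with $\int_0^uq>\gamma\int_0^ur$. Since $EX\ge\sum_{i\le j}\tilde\lambda_i$, condition (8) fails w.h.p. As $z$ is arbitrary, $\delta_n\to1$.

If $\Gamma_1\le\gamma<\Gamma_2$, choose $u$ violating (5) with $p=2$. By (4),

$$\tfrac12\operatorname{Var}X\ge\sum_{i\le j}\tilde\lambda_i^2+2\tilde\lambda_1\Big(EX-\sum_{i\le j}\tilde\lambda_i\Big).$$

Under (8), the right side is $d(v'+o_P(1))$, where

$$v'=v+\int_0^u(q-q_0)^2-\int_0^u(\gamma r-q_0)^2>v.$$

Condition (8) also gives $\|h\|^2=O(d)$. Lemma 2 therefore yields $\limsup P(\mathcal A)\le P(|N(0,v')|\le z)$, which is strictly less than the limit for true data. □

### 2.2. Wishart and F Matrices

Let $k/n\to\Omega\in(0,1]$ with $\Omega\ne\rho$. Put $\omega=\min(\Omega,\rho)$, $\nu=\max(\Omega,\rho)$, and

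$$a_\pm=(\sqrt\rho\pm\sqrt\Omega)^2,\qquad b_\pm=\big(\sqrt{\rho(1-\Omega)}\pm\sqrt{\Omega(1-\rho)}\big)^2.$$

Let $b=b_+$ if $\rho+\Omega<1$, and $b=1$ otherwise. The next lemma collects the Marčenko–Pastur law [10], Wachter's law [11], and the convergence of the extreme eigenvalues [10, 12].

**Lemma 3.** *The empirical laws of the non-zero eigenvalues of $G_s$ and $G_o$ converge in probability. The limits have densities*

$$\frac{\sqrt{(a_+-t)(t-a_-)}}{2\pi\omega t}\qquad\text{and}\qquad\frac{\sqrt{(b_+-t)(t-b_-)}}{2\pi\omega t(1-t)} \tag{9}$$

*on $[a_-,a_+]$ and $[b_-,b_+]$. The second limit also has an atom of mass $(\rho+\Omega-1)_+/\omega$ at $1$. The extreme non-zero eigenvalues of $G_s$ tend to $a_\pm$, and the largest eigenvalue of $G_o$ tends to $b$.*

Since $G_o\succeq G_s/\|\Phi\|^2$, both noise spectra are bounded w.h.p. The two designs thus have profiles $q_s$ and $q_o$, with $q_s(0+)=1/a_+$ and $q_o(0+)=1/b$. Integrating $t^{-1}$ and $t^{-2}$ against the limit laws gives

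$$\begin{aligned}\int_0^1q_s&=\frac1{\nu-\omega},&\int_0^1q_s^2&=\frac\nu{(\nu-\omega)^3},\\ \int_0^1q_o&=\frac{1-\omega}{\nu-\omega},&\int_0^1q_o^2&=\frac{(1-\omega)(\nu-2\omega\nu+\omega^2)}{(\nu-\omega)^3}.\end{aligned} \tag{10}$$

The following property reduces the family of inequalities (5) to a single one.

**Lemma 4.** *If $\rho+\Omega<1$ or $\Omega=1$, then $q_s/q_o$ is strictly increasing.*

*Proof.* If $\Omega=1$, then $q_o\equiv1$ and the claim is clear. So let $\rho+\Omega<1$, and suppose that $q_o=cq_s$ at two points of $(0,1)$.

Then the limiting distribution functions for $G_o$ and $G_s/c$ agree at two points interior to both supports. They also agree at the two ends of the union of the supports. By Rolle's theorem, the densities agree at three points interior to that union. At such a point at least one density is positive, so both are. This gives three roots in $(0,1)$ of the quartic

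$$(b_+-t)(t-b_-)-(1-t)^2(a_+-ct)(ct-a_-).$$

The quartic also vanishes at $0$, because $a_+a_-=b_+b_-=(\nu-\omega)^2$. It is negative at $1$ and has leading coefficient $c^2>0$, so it has a fifth root beyond $1$. This is impossible.

The continuous function $q_s/q_o$ is therefore injective. Its limits at $0$ and $1$ are $b_+/a_+<1$ and $b_-/a_->1$, so it is increasing. □

**Theorem 2.** *For known support and $\Omega\ne\rho$, the prices are $\Gamma^K_{os}=\Gamma_2(q_o,q_s)$ and $\Gamma^K_{so}=\Gamma_2(q_s,q_o)$. At equal noise power, both deficiencies tend to one. If $\rho+\Omega<1$ or $\Omega=1$, the prices have the following closed forms.*

*(a) From observation noise to sampling noise,*

$$\Gamma^K_{os}=a_+/b, \tag{11}$$

*and the deficiency tends to one for every smaller $\gamma$.*

*(b) From sampling noise to observation noise, $\Gamma^K_{so}$ is the larger root of*

$$(1-\omega)(\nu-2\omega\nu+\omega^2)\,\gamma^2-2(1-\omega)a_-\,\gamma=\nu-2a_-. \tag{12}$$

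*The deficiency tends to one for $\gamma<1/(1-\omega)$. It stays away from both zero and one for each $\gamma$ in the non-empty interval $(1/(1-\omega),\Gamma^K_{so})$.*

*Proof.* The first claim is Theorem 1. Taking $u\to0$ and $u=1$ in the formula for $\Gamma_1$ gives

$$\Gamma_1(q_o,q_s)\ge a_+/b>1,\qquad \Gamma_1(q_s,q_o)\ge1/(1-\omega)>1,$$

which proves the second claim.

For (a), Lemma 4 gives $q_o\le(a_+/b)q_s$ everywhere. So (5) holds at $\gamma=a_+/b$ for both values of $p$.

For (b), Lemma 4 shows that $\int_0^uq_s/\int_0^uq_o$ increases in $u$. Hence $\Gamma_1=1/(1-\omega)$ by (10).

Now let $\gamma\ge b/a_+$. The function $(\gamma q_o-1/a_+)^2-(q_s-1/a_+)^2$ has the sign of $\gamma q_o-q_s$. It therefore changes sign at most once, from positive to negative. So (5) holds for all $u$ exactly when it holds at $u=1$. By (10), equality at $u=1$ is (12).

At $\gamma=1/(1-\omega)$, the functions $\gamma q_o$ and $q_s$ have equal means, and the ratio of their variances is $(1-\nu)/(1-\omega)<1$. So (5) fails there for $p=2$. It follows that $\Gamma_2$ is the larger root of (12) and exceeds $\Gamma_1$. □

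## 3. EXCHANGE OF NOISE WHEN K IS UNKNOWN

The prices in Theorem 2 tend to one as $\Omega\to0$, in agreement with the distortions in [1]. Those converters use $K$, however, and one of the two prices behaves very differently without it.

Write $\Phi=W^{1/2}U$, where $W=\Phi\Phi^T$ and the matrix $U$, which has orthonormal rows, is independent of $W$. The extreme eigenvalues of $W$ tend to $(1\pm\sqrt\rho)^2$. The two models are equivalent to observing

$$(U,\ Ux+\sqrt\gamma\,w)\qquad\text{and}\qquad(U,\ W,\ Ux+\sqrt\gamma\,W^{-1/2}w). \tag{13}$$

We first treat signals for which $Ux$ is small, and then reduce to that case with a pilot estimate, as is usual in asymptotic equivalence [13]. The first step conditions a Gaussian design on its response. This identity also underlies reductions between regression and negatively spiked covariance models [14].

**Lemma 5.** *For $v\in\mathbb R^m$ with $\|v\|^2\le t_n$, let $\mathcal N_\gamma$ observe $v+\sqrt\gamma\,w$, and let $\mathcal W_\gamma$ observe $(W,v+\sqrt\gamma\,W^{-1/2}w)$. Fix $0<\gamma_1<\gamma_2$.*

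*(i) If $t_n=o(n)$, then $\delta(\mathcal W_{\gamma_1},\mathcal N_{\gamma_2})\to0$.*

*(ii) If $t_n=o(\sqrt n)$, then $\delta(\mathcal N_{\gamma_1},\mathcal W_{\gamma_2})\to0$.*

*Proof.* Rescale so that $\mathcal W$ has noise level one. By sufficiency, it is equivalent to observing $(\Psi,\zeta)$, where $\Psi$ is distributed as $\Phi$ and $\zeta=\Psi^Tv+w$. Put

$$t=\|v\|^2,\qquad \tau=\|\zeta\|^2/n,\qquad \Sigma=I-vv^T/(n+t).$$

Then $\zeta\sim N(0,(1+t/n)I_n)$. Given $\zeta$, the matrix $\Psi$ splits into two independent parts. One is

$$g=\Psi\zeta\sim N\Big(\frac{\|\zeta\|^2}{n+t}\,v,\ \tau\Sigma\Big).$$

The other is its restriction $\Psi_\perp$ to $\zeta^\perp$, which has $n-1$ independent $N(0,\Sigma/n)$ columns.

Suppose that $t=o(n)$. Then $\tau\to1$ and $\|\zeta\|^2/(n+t)=1+O_P(n^{-1/2})$. So the conditional law of $g$ is within $O_P(\sqrt{t/n})$ of $N(v,\tau I)$ in TV. Since $\tau$ is observed, adding noise of variance $\gamma_2-\tau$ proves (i).

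For (ii), the laws of $\zeta$ and $\Psi_\perp$ have Kullback–Leibler divergence $O(t^2/n)=o(1)$ from their laws at $v=0$. The converter draws them from the latter laws. It obtains $g\sim N(v,\tau I)$ by adding noise to its observation, which is possible w.h.p. because $\gamma_1<1$. It then reassembles $\Psi$. □

**Theorem 3.** *Let the support be unknown, with $1\le k\le n$.*

*(a) If $k=o(n)$, then $\Gamma_{so}=1$.*

*(b) If $k\log n=o(\sqrt n)$, then $\Gamma_{os}=1$.*

*(c) If $k/\sqrt n\to\infty$, then*

$$\Gamma_{os}=(1+\sqrt\rho)^2, \tag{14}$$

*and $\delta(\mathcal O_1,\mathcal S_\gamma)\to1$ for every smaller $\gamma$.*

The price (14) equals the price for arbitrary signals in $\mathbb R^n$. Under sampling noise, the top singular vectors of $\Phi$ span a delocalized subspace on which $x$ is measured unusually well. The proof shows that a converter cannot find such a subspace, even if it sees the whole noisy signal.

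*Proof of Theorem 3(a) and (b).* Consider the two signals $0$ and $(1,0,\dots,0)$. In both models, the TV distance between their data laws tends to that between $N(0,1)$ and $N(\sqrt{\rho/\gamma},1)$. A converter cannot increase this distance, so both prices are at least one.

For the upper bounds, fix $\gamma>1$ and choose $\eta>0$ with $\gamma(1-\eta)>1$. A Gaussian observation with precision matrix at least $P_1+P_2$ can be split into independent observations with precisions $P_1$ and $P_2$. Let $c=(1-\sqrt\rho)^2/2$. Then

$$I\succeq\eta cI+(1-\eta)I,\qquad\text{and w.h.p.}\qquad W\succeq\eta cI+(1-\eta)W.$$

So, up to a TV error $o(1)$, either source in (13) yields a copy of itself at noise level $1/(1-\eta)$ and a pilot $y_1=Ux+w_1/\sqrt{\eta c}$. Here $w_1$ is independent of $U$, $W$ and the noise in the copy.

Let $\hat x$ minimize $\|y_1-U\hat x\|$ over $k$-sparse vectors, and put $v=U(x-\hat x)$. Let $\Pi_S$ project onto the span of the columns of $U$ indexed by $S$. Optimality of $\hat x$ and a union bound for $\chi^2$ variables give

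$$\|v\|^2\le\frac4{\eta c}\max_{|S|\le2k}\|\Pi_Sw_1\|^2\le Ck\log(en/k)$$

w.h.p., uniformly in $x$. This is $o(n)$ in case (a) and $o(\sqrt n)$ in case (b).

Condition on $(U,y_1)$. Subtract $U\hat x$ from the copy, apply Lemma 5, and add $U\hat x$ back. This produces the target at noise level $\gamma$ with vanishing error. □

*Proof of Theorem 3(c).* If $\gamma>(1+\sqrt\rho)^2$, then $\gamma I\succeq W$ w.h.p. Adding noise with covariance $\gamma I-W$ to $y_o$ gives the target.

Now let $\gamma<(1+\sqrt\rho)^2$. For target data $(\Phi,y)$, put $G=\Phi^T\Phi/\gamma$. There are constants $u>0$, $\theta>1$ and $B$ such that, w.h.p., the top $\lfloor un\rfloor$ eigenvalues of $G$ lie in $[\theta,B]$. Choose $\alpha\in(0,1)$ small enough that some $\theta'$ satisfies

$$\kappa:=e^{\alpha^2/2}\,\frac{\sinh(\alpha^2)}{\alpha^2}<\theta'<\theta(1-\alpha^2B). \tag{15}$$

*The prior and the event.* Let the $x_i$ be i.i.d., equal to $0$ with probability $1-\epsilon$ and to $\pm\alpha$ with probability $\epsilon/2$ each, where $\epsilon=k/(2n)$. Then $x$ is $k$-sparse w.h.p. Its entries have variance $\beta=\epsilon\alpha^2$, and the assumption on $k$ gives $n\beta^2\to\infty$.

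Let $P$ project onto the top $\lfloor un\rfloor$ eigenvectors of $G$, and let $P^\circ$ be $P$ with its diagonal set to zero. Put $\mu=\beta\Phi^Ty/\gamma$ and

$$Z=\|P(x-\mu)\|^2-\sum_iP_{ii}x_i^2.$$

We use the event

$$\mathcal A=\Big\{\max_iP_{ii}\le u+n^{-1/4},\quad Z\le-\theta'un\beta^2\Big\}.$$

*True data.* The projection $P$ is uniformly distributed, so the first condition holds w.h.p. Given $\Phi$, we may write $\mu=\beta(Gx+G^{1/2}w)$. Since $P$ commutes with $G$,

$$Z=x^TP^\circ x-\beta x^TP(2G-\beta G^2)x-2\beta w^TG^{1/2}P(I-\beta G)x+\beta^2w^TPGw.$$

When $\|G\|\le B$, each of the four terms has conditional variance $O(n\beta^2)$. Also, w.h.p.,

$$E[Z\mid\Phi]=-\beta^2\operatorname{tr}P(G-\beta G^2)\le-\lfloor un\rfloor\beta^2\theta(1-\alpha^2B).$$

Since $n\beta^2\to\infty$, Chebyshev's inequality and (15) show that $\mathcal A$ holds w.h.p.

*Converted data.* Give the converter the entire vector $z=x+w$, from which it can generate $\mathcal O_1$. Conditioned on $z$ and the output, the $x_i$ are independent, with means

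$$\bar x_i=\frac{\epsilon\alpha e^{-\alpha^2/2}\sinh(\alpha z_i)}{1-\epsilon+\epsilon e^{-\alpha^2/2}\cosh(\alpha z_i)}.$$

The denominator is the density of $z_i$ relative to $N(0,1)$, and it is at least $e^{-\alpha^2/2}$. It follows that $E\bar x_i^2\le\kappa\beta^2$. Likewise, the conditional variances $v_i$ obey $v_i\le\min\{\alpha^2,\beta\cosh(\alpha z_i)\}$. Since the $\bar x_i$ are i.i.d. and bounded by one,

$$\|\bar x\|^2\le(\kappa+o_P(1))\,n\beta^2,\qquad E\sum_iv_i^2=O(n\beta^2). \tag{16}$$

Put $\xi=x-\bar x$ and $h=P(\bar x-\mu)$. Both $P$ and $h$ are fixed by the conditioning, and

$$Z=\xi^TP^\circ\xi-2\sum_iP_{ii}\bar x_i\xi_i+\big(\|h\|^2+2\langle h,\xi\rangle\big)-\sum_iP_{ii}\bar x_i^2. \tag{17}$$

The first two terms are conditionally centered. Using $\sum_jP_{ij}^2\le1$, their conditional variances are at most

$$2\sum_{i\ne j}P_{ij}^2v_iv_j\le2\sum_iv_i^2\qquad\text{and}\qquad4\|\bar x\|^2.$$

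By (16), both terms are $O_P(\beta\sqrt n)$. If $h\ne0$, the third term is at least $-\langle\xi,h/\|h\|\rangle^2$, and this square has conditional mean at most $\alpha^2$.

These errors are all $o_P(n\beta^2)$, uniformly over converters. When the first condition in $\mathcal A$ holds, (16) and (17) therefore give

$$Z\ge-(\kappa+o_P(1))\,un\beta^2.$$

Since $\kappa<\theta'$, the probability of $\mathcal A$ tends to zero. Hence the deficiency tends to one. □

### 3.1. Interpretation of the Results

The table evaluates the theorems at $\rho=1/2$. For comparison, keeping the matrix and adding noise gives the upper bounds $2.91$ and $11.66$.

| Signal class | Observation → sampling | Sampling → observation |
|---|---|---|
| known $K$, $\Omega=0.1$ | 1.31 | 1.19 |
| known $K$, $\Omega=0.25$ | 1.56 | 1.47 |
| unknown $K$, $k\log n\ll\sqrt n$ | 1 | 1 |
| unknown $K$, $\sqrt n\ll k\ll n$ | 2.91 | 1 |
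| unknown $K$, $\Omega=0.1$ | 2.91 | between 1.19 and 2.94 |
| all of $\mathbb R^n$ | 2.91 | 2.94 |

For $\Omega<\rho$, equation (10) shows that the least squares error under observation noise is $1-\Omega$ times that under sampling noise. This is the factor against which [1] compares its simulations. In Theorem 2(b), compensating for this factor marks exactly the point where conversion stops failing completely. Accurate conversion needs strictly more.

For unknown support and $\sqrt n\ll k\ll n$, the ranking is opposite to the one suggested by distortion. Sampling noise with an arbitrarily small SNR advantage can replace observation noise for every task. The reverse replacement costs $4.6$ dB at $\rho=1/2$. The signals that force this cost have small bounded entries, so it also applies to the energy-constrained class used in [1, Sec. 3].

Three cases are not settled here:

- For unknown support and linear sparsity, we have only $\Gamma^K_{so}(\Omega,\rho)\le\Gamma_{so}\le\Gamma^K_{so}(1,\rho)$, by inclusion of the signal classes.
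- The location of the jump in $\Gamma_{os}$ is determined only up to a factor $\log n$.
- Theorem 2 excludes $\Omega=\rho$, where the noise spectra are unbounded.
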